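\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[sf]{titlesec}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Scaling Limit of Neural Networks\\ with the Xavier Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sirignano and Spiliopoulos showed that a single-layer neural network with $N$ hidden units and the $\frac{1}{\sqrt N}$ normalization, trained by stochastic gradient descent, converges in distribution to the solution of a linear ODE with a Gaussian initial condition. We give a short and elementary proof of the full theorem. The training is stopped when the output first deviates from the solution of the ODE by more than $\epsilon$. One Taylor expansion of the network and the sign of the limiting matrix then bound the mean-square deviation at that time, and Chebyshev's inequality shows that early stopping is unlikely. No compactness argument, Gronwall lemma or maximal inequality is needed. The proof also shows that the deviation from the ODE, started at the initial output of the network, is of order at most $N^{-1/2}$ in probability, uniformly on bounded time intervals.
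\end{abstract}

\section{Introduction}

Fix a dataset $(x^{(j)},y^{(j)})_{j=1}^M$ in $\mathbb{R}^d\times\mathbb{R}$, and let
\[
g^N(x;\theta)=\frac{1}{\sqrt N}\sum_{i=1}^N C^i\sigma(W^i\cdot x),\qquad \theta=(C^i,W^i)_{i=1}^N\in(\mathbb{R}\times\mathbb{R}^d)^N,
\]
be a network with one hidden layer of $N$ units. As in \cite{SS}, the name ``Xavier initialization'' \cite{Xavier} refers to the factor $\frac{1}{\sqrt N}$.

The network is fitted to the data under the squared loss by stochastic gradient descent with learning rate $\alpha/N$, where $\alpha>0$. Step $k$ draws an index $J_k$, sets $(x_k,y_k)=(x^{(J_k)},y^{(J_k)})$, and computes
\begin{equation}\label{SGD}
\begin{aligned}
C^i_{k+1}&=C^i_k+\alpha N^{-3/2}\big(y_k-g^N(x_k;\theta_k)\big)\,\sigma(W^i_k\cdot x_k),\\
W^i_{k+1}&=W^i_k+\alpha N^{-3/2}\big(y_k-g^N(x_k;\theta_k)\big)\,C^i_k\,\sigma'(W^i_k\cdot x_k)\,x_k .
\end{aligned}
\end{equation}
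We write $\la f,\mu\ra=\int f\,d\mu$. The following conditions are in force throughout.

\begin{assumption}\label{A}
The activation, the initialization and the sampling are as follows.
\begin{itemize}
\item $\sigma\in C^2_b(\mathbb{R})$, meaning that $\sigma$, $\sigma'$ and $\sigma''$ are continuous and bounded.
\item The pairs $(C^i_0,W^i_0)$ are i.i.d.\ with law $\mu_0$, and $C^i_0$ is bounded.
\item The initial output is centered: $\la c\,\sigma(w\cdot x^{(j)}),\mu_0\ra=0$ for $j=1,\dots,M$.
\item The indices $J_k$ are i.i.d., uniform on $\{1,\dots,M\}$, and independent of $\theta_0$.
\end{itemize}
\end{assumption}

This covers the setting of \cite{SS}, as explained in Remark \ref{Hypotheses}.

\subsection{Main Results}

Collect the outputs, the labels and the parameters in
\[
g^N_k=\big(g^N(x^{(j)};\theta_k)\big)_{j=1}^M,\qquad
\hat Y=\big(y^{(j)}\big)_{j=1}^M,\qquad
\nu^N_k=\frac1N\sum_{i=1}^N\delta_{(C^i_k,W^i_k)} .
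\]
Fix $T>0$ and rescale time by $h^N_t=g^N_{\floor{Nt}}$ and $\mu^N_t=\nu^N_{\floor{Nt}}$. The paths of $(\mu^N,h^N)$ lie in the Skorokhod space $D_E([0,T])$, where $E=\mathcal{M}(\mathbb{R}^{1+d})\times\mathbb{R}^M$. Here $\mathcal{M}(\mathbb{R}^{1+d})$ denotes the probability measures with the weak topology. This topology is metrized by
\[
\rho(\mu,\nu)=\sup\big\{|\la f,\mu\ra-\la f,\nu\ra| \,:\, \sup|f|+\operatorname{Lip}(f)\le 1\big\};
\]
see \cite[Theorem 11.3.3]{Dudley}.

Let $\phi=(\phi_1,\dots,\phi_M)$, where $\phi_j(c,w)=c\,\sigma(w\cdot x^{(j)})$. Define the $M\times M$ matrices $a(c,w)$ and $A=\la a,\mu_0\ra$ by
\[
a_{jl}=\frac{\alpha}{M}\,\nabla\phi_j\cdot\nabla\phi_l
=\frac{\alpha}{M}\Big(\sigma(w\cdot x^{(j)})\sigma(w\cdot x^{(l)})
+c^2\sigma'(w\cdot x^{(j)})\sigma'(w\cdot x^{(l)})\,x^{(j)}\cdot x^{(l)}\Big).
\]
Being an average of Gram matrices, $A$ is symmetric and positive semidefinite. Let $\mathcal{G}$ be a centered Gaussian vector with covariance $\la\phi\phi^\top,\mu_0\ra$.

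The purpose of this paper is to give a simpler proof of the following result.

\begin{theorem}[Sirignano and Spiliopoulos {\cite[Theorem 1.2]{SS}}]\label{Main}
As $N\to\infty$, $(\mu^N,h^N)$ converges in distribution in $D_E([0,T])$ to the solution $(\mu,h)$ of
\begin{equation}\label{ODE}
h_t=\mathcal{G}+\int_0^t\la a,\mu_s\ra(\hat Y-h_s)\,ds,\qquad
\la f,\mu_t\ra=\la f,\mu_0\ra\quad\text{for all }f\in C^2_b(\mathbb{R}^{1+d}).
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Sections \ref{PreLimit}, \ref{Comparison} and \ref{Convergence}.
\end{proof}

The second equation in \eqref{ODE} forces $\mu_t$ to be constant, and the first is then linear. Hence the unique solution is
\begin{equation}\label{Solution}
\mu_t=\mu_0,\qquad h_t=\hat Y+e^{-tA}(\mathcal{G}-\hat Y).
\end{equation}
We compare the network directly with the solution of the same ODE started from $g^N_0$,
\[
\bar h^N_t=\hat Y+e^{-tA}(g^N_0-\hat Y).
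\]
The comparison holds at every width, and it reduces Theorem \ref{Main} to the classical limit theorems for the i.i.d.\ initialization.

\begin{theorem}\label{Rate}
There is a constant $K$ such that, for all $N\ge1$ and $\epsilon\in(0,1]$,
\[
\mathbb{P}\bigg[\sup_{0\le t\le T}\Big(\rho(\mu^N_t,\nu^N_0)+\norm{h^N_t-\bar h^N_t}\Big)>2\epsilon\bigg]\le\frac{K}{\epsilon\sqrt N}.
\]
\end{theorem}
\begin{proof}
This is shown in Section \ref{Comparison}.
\end{proof}

Three choices keep the argument short.
\begin{itemize}
\item We stop when $\lVert g^N_k-\bar h^N_{k/N}\rVert$ first exceeds $\epsilon$. Until then the network inherits the bound satisfied by the ODE, so no moment estimates along the training path are needed. The error at this one time also determines whether the error ever exceeds $\epsilon$, so uniformity in time needs no separate argument.
\item We estimate the square of the error. The linear drift then contributes a nonpositive term, which can be dropped, and the sampling noise is removed to first order by taking an expectation.
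\item The initialization enters the estimates only through one random variable $R$, which satisfies $\mathbb{E}[R^2]\le K$ and $R\le K\sqrt N$. Thus we need no truncation and no concentration inequality.
\end{itemize}

For completeness, we also recover the convergence of the limit to a global minimum \cite[Theorem 1.3 and Corollary 1.4]{SS}.

\begin{corollary}\label{Global}
Whenever $A$ is positive definite, $\lim_{t\to\infty}h_t=\hat Y$. This is the case if $\sigma$ is not constant, the law of $W^1_0$ has support $\mathbb{R}^d$, and the inputs $x^{(j)}$ are nonzero and pairwise non-parallel.
\end{corollary}
\begin{proof}
This is shown in Section \ref{ProofGlobal}.
\end{proof}

\begin{remark}\label{Hypotheses}
The centering condition in Assumption \ref{A} holds when $C^i_0$ has mean zero and is independent of $W^i_0$, a property invoked in \cite[Section 6]{SS}. It is also implicit in the statement of the theorem in \cite{SS}, where $\mathcal{G}$ is defined as the limit in distribution of $g^N_0$. Indeed, $g^N_0/\sqrt N\to\la\phi,\mu_0\ra$ by the law of large numbers, so that limit can exist only if $\la\phi,\mu_0\ra=0$. Bounded derivatives are part of the usual meaning of $C^2_b$, and the proofs in \cite{SS} use them as well. The conditions imposed there on the first moment of $W^i_0$ are not needed here.
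\end{remark}

\subsection{Literature Review}

\cite{SS} proves Theorem \ref{Main} by the weak convergence method. Moment bounds for the parameters and the output are derived with Gronwall's lemma. They lead to compact containment and regularity estimates, and so to relative compactness in $D_E([0,T])$, after which the limit points are identified. \cite{SSRL} obtains the theorem again by this method, alongside its analogue for Q-learning, and \cite{YS} studies other normalizations. We do not treat those extensions. The matrix $A$ is, up to the factor $\alpha/M$, the neural tangent kernel of \cite{NTK}, where the limit ODE was derived for training in continuous time.

Quantitative comparisons between stochastic gradient descent for a wide network and a kernel method are given in \cite{NS} and \cite{CGS} for one hidden layer, and in \cite{Zhou} for deep networks. These papers aim at generalization bounds, and they use a symmetric initialization under which the initial output vanishes. The closest of them to Theorem \ref{Rate} is \cite{Zhou}, which keeps the output layer fixed. Its comparison passes through three intermediate processes: the linearized network, and stochastic and full-batch gradient descent for the finite-width kernel. The proof below uses no such process.

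The ideas we use are known individually. The observation that bounded residuals keep the parameters, and therefore the kernel, near their initial values underlies \cite{Du} and the lazy training theory of \cite{COB}. For gradient flows, \cite{COB} and \cite{MMM} compare a model with its linearization by differentiating the squared distance and using the positivity of the kernel. The recursion for a mean-square error goes back to \cite{RM}. Stopping a Markov chain when it leaves a neighborhood of the solution of an ODE is standard for fluid limits; see \cite{DN}, where it is combined with Doob's inequality and Gronwall's lemma. Our contribution is an arrangement of these ideas in which a single stopped estimate yields all of Theorem \ref{Main}.

\subsection{Organization of Paper}

Section \ref{PreLimit} introduces the stopping time and expands one training step. Section \ref{Comparison} contains the mean-square estimate and proves Theorem \ref{Rate}. Theorem \ref{Main} is deduced in Section \ref{Convergence}. Section \ref{ProofGlobal}, which is independent of the others, proves Corollary \ref{Global}.

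\section{Evolution of the Stopped Process}\label{PreLimit}

Fix $N\ge1$ and $\epsilon\in(0,1]$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or of the entries of a matrix, $v(j)$ for the $j$th coordinate of $v\in\mathbb{R}^M$, and $e_1,\dots,e_M$ for the standard basis. The letter $K$ denotes deterministic constants that depend only on $T$, $\alpha$, $\sigma$, $\mu_0$ and the dataset. The symbol $O(X)$ denotes a quantity whose norm is almost surely at most $KX$.

In terms of $Z^i_k=(C^i_k,W^i_k)$ and the residual $r_k=g^N_k-\hat Y$, the network and the updates \eqref{SGD} read
\begin{equation}\label{Update}
g^N_k=\frac{1}{\sqrt N}\sum_{i=1}^N\phi(Z^i_k),\qquad
Z^i_{k+1}-Z^i_k=-\alpha N^{-3/2}\,r_k(J_k)\,\nabla\phi_{J_k}(Z^i_k).
\end{equation}
Set
\[
R=1+\norm{r_0}+\sqrt N\norm{\la a,\nu^N_0\ra-A}.
\]
Each of $g^N_0$ and $\sqrt N\big(\la a,\nu^N_0\ra-A\big)$ is $N^{-1/2}$ times a sum of $N$ bounded, centered, i.i.d.\ terms. Hence
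\begin{equation}\label{Rbounds}
\mathbb{E}[R^2]\le K\qquad\text{and}\qquad 1\le R\le K\sqrt N .
\end{equation}
Define the error and the stopping time
\[
V_k=g^N_k-\bar h^N_{k/N}=r_k-e^{-kA/N}r_0,\qquad
\tau=\floor{NT}\wedge\inf\{k\ge0:\norm{V_k}>\epsilon\}.
\]
Since $A$ is positive semidefinite, $\norm{e^{-tA}r_0}\le\norm{r_0}$ for $t\ge0$. It follows that the first two time derivatives of $\bar h^N$ are $O(R)$, and that
\begin{equation}\label{Residual}
\norm{r_k}\le\epsilon+\norm{r_0}\le R\qquad\text{for }k<\tau .
\end{equation}

\begin{lemma}\label{OneStep}
The parameters and the output satisfy
\begin{align}
Z^i_k-Z^i_0&=O(RN^{-1/2})&&\text{for }k\le\tau\text{ and all }i,\label{Lazy}\\
g^N_{k+1}-g^N_k&=-\frac MN\,r_k(J_k)\,Ae_{J_k}+O(R^2N^{-3/2})&&\text{for }k<\tau.\label{Step}
\end{align}
\end{lemma}

\begin{proof}
Because $\sigma$ is bounded, \eqref{SGD}, \eqref{Residual} and \eqref{Rbounds} give $|C^i_{k+1}-C^i_k|\le KRN^{-3/2}\le K/N$ for $k<\tau$. As $C^i_0$ is bounded and $\tau\le NT$, all the points $Z^i_k$ with $k\le\tau$ lie in a slab $S=[-K,K]\times\mathbb{R}^d$. On this convex set the first and second derivatives of $\phi$ are bounded, and so $a$ is Lipschitz there.

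Now \eqref{Update} gives $Z^i_{k+1}-Z^i_k=O(RN^{-3/2})$ for $k<\tau$, and summing over $k$ proves \eqref{Lazy}. By the Lipschitz property of $a$ and the definition of $R$,
\begin{equation}\label{Kernel}
\la a,\nu^N_k\ra=\la a,\nu^N_0\ra+O(RN^{-1/2})=A+O(RN^{-1/2})\qquad\text{for }k\le\tau .
\end{equation}
For $k<\tau$, Taylor's formula on $S$ and \eqref{Update} give
\begin{align*}
g^N_{k+1}(j)-g^N_k(j)
&=\frac{1}{\sqrt N}\sum_{i=1}^N\Big(\nabla\phi_j(Z^i_k)\cdot(Z^i_{k+1}-Z^i_k)+O(R^2N^{-3})\Big)\\
&=-\frac MN\,r_k(J_k)\la a_{jJ_k},\nu^N_k\ra+O(R^2N^{-5/2}).
\end{align*}
Inserting \eqref{Kernel} and using \eqref{Residual} proves \eqref{Step}.
\end{proof}

\section{Comparison with the Limit Equation}\label{Comparison}

The next lemma bounds the error at the stopping time.

\begin{lemma}\label{MeanSquare}
We have $\mathbb{E}\big[\norm{V_\tau}^2\big]\le K\big(\epsilon N^{-1/2}+N^{-1}\big)$.
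\end{lemma}

\begin{proof}
The derivative of $\bar h^N$ at time $k/N$ is $-A(r_k-V_k)$, and its second derivative is $O(R)$ at all times. Thus
\[
\bar h^N_{(k+1)/N}-\bar h^N_{k/N}=-\frac1N A(r_k-V_k)+O(RN^{-2}).
\]
Subtracting this from \eqref{Step}, we get for $k<\tau$
\begin{equation}\label{Error}
V_{k+1}-V_k=-\frac1N AV_k+\frac1N\xi_k+O(R^2N^{-3/2}),\qquad
\xi_k=A\big(r_k-M\,r_k(J_k)\,e_{J_k}\big).
\end{equation}
Each of the three terms of this increment is $O(R/N)$, by $\norm{V_k}\le\epsilon$, \eqref{Residual} and \eqref{Rbounds} respectively. Since $V_k\cdot AV_k\ge0$, it follows that, for $k<\tau$,
\begin{equation}\label{Energy}
\begin{aligned}
\norm{V_{k+1}}^2-\norm{V_k}^2
&=2V_k\cdot(V_{k+1}-V_k)+\norm{V_{k+1}-V_k}^2\\
&\le\frac2N\,V_k\cdot\xi_k+KR^2\big(\epsilon N^{-3/2}+N^{-2}\big).
\end{aligned}
\end{equation}
The vectors $r_k$, $V_k$ and the event $\{k<\tau\}$ are determined by $\theta_0,J_0,\dots,J_{k-1}$. Given these variables, $J_k$ is uniform, so $M\,r_k(J_k)\,e_{J_k}$ has conditional mean $r_k$. Hence the bounded random variable $\mathbf{1}_{\{k<\tau\}}V_k\cdot\xi_k$ has mean zero.

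Multiply \eqref{Energy} by $\mathbf{1}_{\{k<\tau\}}$, sum over $0\le k<\floor{NT}$, and take expectations. The left side telescopes to $\mathbb{E}\big[\norm{V_\tau}^2\big]$ because $V_0=0$. The right side is at most $KT\,\mathbb{E}[R^2]\,(\epsilon N^{-1/2}+N^{-1})$, and \eqref{Rbounds} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Rate}]
We may assume $\epsilon\sqrt N\ge1$, since otherwise the claim holds with $K=1$. On the event $\{\norm{V_\tau}\le\epsilon\}$ we have $\tau=\floor{NT}$ and $\norm{V_k}\le\epsilon$ for every $k\le\floor{NT}$. On this event, for $t\in[0,T]$ and $k=\floor{Nt}$, the bound \eqref{Lazy} and the bound on the derivative of $\bar h^N$ give
\[
\rho(\mu^N_t,\nu^N_0)+\norm{h^N_t-\bar h^N_t}
\le\max_i\norm{Z^i_k-Z^i_0}+\norm{V_k}+\big\lVert\bar h^N_{k/N}-\bar h^N_t\big\rVert
\le\epsilon+\frac{KR}{\sqrt N}.
\]
By the inequalities of Chebyshev and Markov, the probability in the theorem is therefore at most
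\[
\mathbb{P}\big[\norm{V_\tau}>\epsilon\big]+\mathbb{P}\big[KR>\epsilon\sqrt N\big]
\le K\Big(\frac{1}{\epsilon\sqrt N}+\frac{1}{\epsilon^2N}\Big)+\frac{K\,\mathbb{E}[R]}{\epsilon\sqrt N}
\le\frac{K}{\epsilon\sqrt N},
\]
where we used Lemma \ref{MeanSquare} and \eqref{Rbounds}.
\end{proof}

\section{Proof of Convergence}\label{Convergence}

\begin{proof}[Proof of Theorem \ref{Main}]
The empirical measures of an i.i.d.\ sample converge weakly to its law almost surely \cite[Theorem 11.4.1]{Dudley}, so $\nu^N_0\to\mu_0$. The central limit theorem gives $g^N_0\to\mathcal{G}$ in distribution. As $\mu_0$ is deterministic, $(\nu^N_0,g^N_0)\to(\mu_0,\mathcal{G})$ in distribution in $E$.

Give $E$ the sum of $\rho$ and the Euclidean distance. The map
\[
\Phi:E\to D_E([0,T]),\qquad \Phi(\nu,v)_t=\big(\nu,\ \hat Y+e^{-tA}(v-\hat Y)\big),
\]
is $1$-Lipschitz for the uniform distance on paths, which dominates the Skorokhod distance. Hence $\Phi(\nu^N_0,g^N_0)$ converges in distribution to $\Phi(\mu_0,\mathcal{G})$, which is the solution \eqref{Solution}. By Theorem \ref{Rate}, the distance between $(\mu^N,h^N)$ and $\Phi(\nu^N_0,g^N_0)=(\nu^N_0,\bar h^N)$ tends to zero in probability. Two sequences whose distance tends to zero in probability have the same limits in distribution \cite[Theorem 3.1]{Billingsley}, and the theorem follows.
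\end{proof}

\section{Proof of Corollary \ref{Global}}\label{ProofGlobal}

Positive definiteness is deduced in \cite{SS} from a linear independence theorem of \cite{Ito}. We prove the independence directly by the classical difference argument for ridge functions; see \cite{Pinkus}, and \cite{CCMO} for a use of finite differences to prove positivity of the neural tangent kernel.

\begin{proof}
If $A$ is positive definite, then $e^{-tA}\to0$, and \eqref{Solution} gives $h_t\to\hat Y$.

For the second statement, suppose that $v\cdot Av=0$ for some $v\ne0$. After relabeling, $v(1)\ne0$. Put $F(w)=\sum_j v(j)\,\sigma(w\cdot x^{(j)})$. This is the first coordinate of $\sum_j v(j)\nabla\phi_j$, so
\[
0=v\cdot Av=\frac{\alpha}{M}\Big\langle\Big\lVert\sum_{j=1}^M v(j)\nabla\phi_j\Big\rVert^2,\mu_0\Big\rangle
\ge\frac{\alpha}{M}\,\mathbb{E}\big[F(W^1_0)^2\big].
\]
As $F$ is continuous and $W^1_0$ has full support, $F\equiv0$.

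Fix $s\in\mathbb{R}$. For each $j\ge2$, the vectors $x^{(1)}$ and $x^{(j)}$ are linearly independent, so there is $u_j\in\mathbb{R}^d$ with $u_j\cdot x^{(1)}=s$ and $u_j\cdot x^{(j)}=0$. The operators $f\mapsto f(\cdot+u_j)-f$ commute, and the $j$th one annihilates the $j$th term of $F$. Applying all of them to $F$ leaves
\[
v(1)\,(\Delta_s^{M-1}\sigma)(w\cdot x^{(1)})=0\quad\text{for all }w,\qquad\text{where }\Delta_s\sigma=\sigma(\cdot+s)-\sigma .
\]
Since $x^{(1)}\ne0$, this says that $\Delta_s^{M-1}\sigma\equiv0$. Thus $m\mapsto\sigma(ms)$ is a polynomial on the integers. It is bounded, hence constant, and so $\sigma(s)=\sigma(0)$. As $s$ was arbitrary, $\sigma$ is constant, a contradiction.
\end{proof}

\end{document}
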